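# Sliding-Window Diameter by Counting Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Feigenbaum, Kannan, and Zhang on $\epsilon$-approximating the diameter of the last $n$ points of a stream in the plane. Our deterministic algorithm joins consecutive points by segments, colors strips of the plane periodically, and counts the colors seen recently. For points with $B$-bit coordinates, it uses $O(\epsilon^{-3/2}\log n\log\frac{nR}{\epsilon}+B)$ bits. Here $R$, which need not be known, is the largest ratio of diameter to smallest non-zero distance in any window. The term $B$ pays for a constant number of input points, a cost that the original theorem assumes to be negligible. Under that assumption, our bound improves the original one by a factor of at least $\log n$.

## 1 Introduction

When a data stream is too long to store and only its recent part matters, an algorithm must summarize the data in a way that lets it forget old items. This is the subject of the *sliding-window model* [4]. A basic geometric problem in this model is to maintain the *diameter*, the largest distance between two of the $n$ most recent points.

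The main result of Feigenbaum, Kannan, and Zhang [6, Theorem 4.6] is that the diameter in the plane can be maintained to within a factor $1\pm\epsilon$ using

$$O\Big(\frac{1}{\epsilon^{3/2}}\log^3 n\,\big(\log R+\log\log n+\log\tfrac1\epsilon\big)\Big) \tag{1}$$

bits, where $R$ is the largest ratio of diameter to smallest non-zero distance in any window. Their count neglects the storage of a few exact points. Chan and Sadjad [2] later gave the simplest proof that we know of. Both proofs maintain a set of representative points and must control the error as that set is repeatedly thinned.

We prove the theorem without representative points. Apart from the latest point, our algorithm keeps only a table of countdown timers. The timers to be reset depend only on the last two points, so the table has an explicit description in terms of the current window. The analysis consists of three short claims about that window, with no induction and no case analysis. The space is $O(\epsilon^{-3/2}\log n\log\frac{nR}{\epsilon})$ bits plus the space for a constant number of input points. This gives (1) under the convention of [6].

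Section 2 fixes the model and discusses earlier work. Section 3 contains the algorithm and its analysis. Section 4 closes with two questions.

## 2 Models and Related Work

Points $p_1,p_2,\ldots$ of the plane arrive one at a time, and repetitions are allowed. The *window* consists of the last $n$ points, or of all points if fewer than $n$ have arrived. We write $D$ for its diameter. The *spread* of a window is $D$ divided by the smallest non-zero distance in it, or $1$ if $D=0$. Thus $R$ is the largest spread of any window. The algorithm is given $n\ge4$ and $0<\epsilon<1$, but not $R$. Logarithms are to base 2.

In order to count bits, we take coordinates to be rationals whose numerators and denominators have at most $B$ bits. In [6, proof of Theorem 4.5], the space for two points is assumed to be dominated by the space for one cluster of the data structure. In our notation, that assumption gives

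$$B=O\Big(\frac1\epsilon\log^2 n\,\big(\log R+\log\log n+\log\tfrac1\epsilon\big)\Big). \tag{2}$$

We keep $B$ explicit and use (2) only to recover (1). Some dependence on $B$ is necessary. The stream consisting of $n-1$ copies of $x$ followed by $y$ has $R=1$, yet a deterministic algorithm must remember $x$ to decide whether $D=0$.

The algorithm of [6] works on a line by merging clusters of rounded points, and its analysis follows each point through $\log n$ roundings. Chan and Sadjad [2] replace the clusters by pruned monotone lists, with an invariant that must be preserved by insertion and pruning. Both papers pass to the plane by projection. This needs a further argument, because projection can increase the spread arbitrarily: consider $(0,0)$, $(1,0)$, and $(\eta,1)$ on the horizontal axis, for small $\eta>0$. Chan and Sadjad supply that argument, correcting [6], and store $O(\epsilon^{-3/2}\log\frac R\epsilon)$ points. Our proof needs neither pruning nor the further argument, since it applies $R$ only to distances in the plane. In return, our number of timers has the factor $\log\frac{nR}{\epsilon}$ where their number of points has $\log\frac R\epsilon$. For constant-factor approximations in general metrics and in high dimensions, see [1, 3].

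Several of our ingredients are known. Keeping $O(1/\epsilon)$ timestamps for each power of two is the idea behind the *waves* of Gibbons and Tirthapura [7]. Epasto et al. [5] keep recent bucket contents for each guess of the answer. Padaki, Singal, and Waingarten [9] count occupied intervals to certify a large diameter in dynamic streams. Kim [8] uses the distance between the last two points to limit the guesses that must be maintained. What we have not found in earlier work is the step of filling in the path between the points, so that cells need be known only modulo $O(1/\epsilon)$.

We also use the standard choice of directions, as in [2, 6], here with rational coordinates. Let $m=\lceil\epsilon^{-1/2}\rceil$, and let $U$ consist of the $2m+1$ unit vectors

$$\frac{(m^2-j^2,\;2mj)}{m^2+j^2},\qquad j=-m,\ldots,m.$$

Their angles $2\arctan(j/m)$ run from $-\pi/2$ to $\pi/2$ with gaps of at most $2/m$. Every line is therefore within angle $1/m$ of one of them. Since $\cos(1/m)\ge1-1/(2m^2)$, every vector $v$ satisfies

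$$\max_{u\in U}|u\cdot v|\ \ge\ (1-\epsilon/2)\,|v|. \tag{3}$$

## 3 A Color-Based Diameter Approximation in the Sliding-Window Model

Call the segment between two consecutive points of the stream a *step*. The steps between consecutive points of the window form the *window path*. It has fewer than $n$ steps. Its diameter is $D$, because it contains the window and lies in the window's convex hull.

Let $K=\lceil16/\epsilon\rceil$. A *scale* is a number $w=2^i$ with $i\in\mathbb Z$. For $u\in U$ and a scale $w$, the *ruler* $(u,w)$ divides the plane into the strips

$$\{x:\ aw\le u\cdot x<(a+1)w\},\qquad a\in\mathbb Z,$$

and gives strip $a$ the *color* $a\bmod K$.

The idea is that a path cannot skip a strip. As long as it meets at most $K$ strips, we can measure its extent by counting the colors it meets (Figure 1).

```
color   |  3  |  4  |  0  |  1  |  2  |  3  |
path            o-o----------------o
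```

*Figure 1: A ruler with five colors. The path meets four, so its extent is at least $2w$.*

For each ruler $(u,w)$ and color $c$ there is a timer $T[u,w,c]$, initially zero. Only a short range of scales will need to be stored.

> **Algorithm Color-Count**
>
> **Update:** The first point is simply remembered. When a later point $p$ arrives, let $q$ be the remembered point and let $\ell=|p-q|$.
>
> 1. Subtract 1 from every positive timer.
> 2. For every ruler $(u,w)$ with $\ell/K\le w\le n\ell$, and every color $c$ that the step $qp$ meets on this ruler, set $T[u,w,c]=n-1$.
> 3. Remember $p$ in place of $q$.
>
> **Query Answer:** Let $N(u,w)$ be the number of positive timers of the ruler $(u,w)$. Report
> $$A=\max\Big\{0,\ \max_{u,w}\,\big(N(u,w)-2\big)\,w\Big\}.$$

A step belongs to exactly $n-1$ successive window paths, which is how long a timer takes to run down. So the following holds by construction.

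> **Invariant 3.1** The timer $T[u,w,c]$ is positive if and only if color $c$ of the ruler $(u,w)$ is met by a step of the window path whose length $\ell$ satisfies $\ell/K\le w\le n\ell$.

**Claim 3.2** $A\le D$.

**Proof.** If $N=N(u,w)\ge3$, the window path meets at least $N$ strips of this ruler. At least $N-2$ strips lie between the outermost two, so $D\ge(N-2)w$. ∎

**Claim 3.3** $A\ge(1-\epsilon)D$.

**Proof.** We may assume $D>0$. By (3), there is a $u\in U$ such that $x\mapsto u\cdot x$ projects the window path onto an interval $I$ of length $L$, with $(1-\epsilon/2)D\le L\le D$. Take the scale $w$ with $D/K\le w<2D/K$.

Consider the strips of $(u,w)$ whose projections lie entirely in $I$. There are at least $L/w-2$ of them. They are consecutive and number at most $L/w\le K$, so their colors are distinct.

The projection of each such strip has length $w$ and is covered by the projections of fewer than $n$ steps. Hence some step that meets the strip has length $\ell\ge w/n$. Also $\ell\le D\le Kw$. By Invariant 3.1, the timer of the strip's color is positive. Thus $N(u,w)\ge L/w-2$, and

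$$A\ \ge\ L-4w\ \ge\ (1-\epsilon/2)D-8D/K\ \ge\ (1-\epsilon)D. \qquad ∎$$

**Claim 3.4** *The positive timers lie in a range of at most $1+\log(nKR)$ consecutive scales.*

**Proof.** If a timer of scale $w$ is positive, some step of the window path has $\ell/K\le w\le n\ell$. Then $\ell$ is a non-zero distance between two points of the window, so $D/R\le\ell\le D$. Hence $D/(KR)\le w\le nD$. ∎

It remains to add up the space.

**Theorem 3.5** *For a stream of points in the plane with $B$-bit coordinates, Algorithm Color-Count maintains a value $A$ with $(1-\epsilon)D\le A\le D$, deterministically and without knowing $R$, using*

$$O\Big(\frac{1}{\epsilon^{3/2}}\log n\,\log\frac{nR}{\epsilon}+B\Big)$$

*bits of space. Under assumption (2), this is $O\big(\epsilon^{-3/2}\log^2 n\,(\log R+\log\log n+\log\frac1\epsilon)\big)$, and in particular the bound (1) holds.*

**Proof.** Claims 3.2 and 3.3 give the approximation.

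We store one block of timers for each scale, from the smallest to the largest scale that has a positive timer. We also store the smallest such scale and the latest point. A block takes $|U|K\lceil\log n\rceil=O(\epsilon^{-3/2}\log n)$ bits, and by Claim 3.4 there are $O(\log\frac{nR}{\epsilon})$ blocks. Zero blocks at either end are dropped after line 1, and blocks are added as needed in line 2. Line 2 only enlarges the set of positive timers, so the bound also holds during an update.

The step $qp$ meets exactly the strips with indices between $\lfloor u\cdot q/w\rfloor$ and $\lfloor u\cdot p/w\rfloor$, inclusive. The condition on $w$ can be tested after squaring. Thus all computations are exact, and they involve a constant number of rationals of $O(B+\log\frac n\epsilon)$ bits at a time. This proves the first bound.

The second bound follows from (2) and the inequality $\log\frac{nR}{\epsilon}\le\log n\,(\log R+\log\log n+\log\frac1\epsilon)$, which holds for $n\ge4$. ∎

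**Running time.** In line 2, a step meets at most $K+1$ strips of each ruler, since $\ell\le Kw$. An update, including recomputing $A$, therefore takes $O(\epsilon^{-3/2}\log\frac{nR}{\epsilon})$ arithmetic operations in the worst case, counting floors and integer logarithms as operations. A query returns the stored value of $A$.

**Points on a line.** Taking $U=\{1\}$ replaces $\epsilon^{-3/2}$ by $\epsilon^{-1}$ throughout. Under (2), this also gives the space, query-time, and worst-case update bounds of the one-dimensional result [6, Theorem 4.5]. We do not treat its variant with faster amortized updates.

**Known spread.** If an integer $\hat R\ge R$ is given, line 2 can use the range $\ell/K\le w\le2\hat R\ell/K$ instead. The step found in Claim 3.3 has non-zero length, so $\ell\ge D/\hat R$, and the scale $w<2D/K$ still lies in its range. In Claim 3.4, the scales now lie between $D/(K\hat R)$ and $2\hat RD/K$. The space in the plane becomes $O(\epsilon^{-3/2}\log n\log(2\hat R)+B)$ bits.

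## 4 Future Work

Our proof rests on two facts: filling in the path does not change the convex hull, and a path projects onto an interval. It would be interesting to know which other measures of the convex hull can be maintained by counting colors. A second question concerns the expiration model of [1]. There, points may expire in any order, so the surviving steps need not form a path. Is there an equally simple algorithm in that model?
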